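\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\Omega}
\newcommand{\cOm}{\overline{\Omega}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\by}{\bar y}
\newcommand{\bu}{\bar u}
\newcommand{\bpsi}{\bar\psi}
\newcommand{\na}{\nabla}
\DeclareMathOperator{\Div}{div}

\begin{document}

\title{A short proof of the optimality conditions for control of multisolution $p$-Laplacian equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
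\footnotesize {\bf Abstract.} An optimal control problem for the Dirichlet problem $-\Delta_p y=f(y)+u$ on a bounded $C^{1,1}$ domain is considered. Here $1<p<2$, $f$ is a $C^1$ function of subcritical growth, the controls take values in a compact interval, and the cost is $C^1$ in the state and convex in the control. Since $f$ need not be monotone, one control can have many states. Lou and Luan obtained necessary conditions of Fritz John type for this problem through four successive limits. Their theorem is proved here, under the same assumptions, from a single sequence of auxiliary problems. The state equation is penalized by its energy gap, and the adjoint state is the limit of a normalized difference of two solutions of $p$-Laplace equations. The $p$-Laplacian is not regularized, and no solution map is differentiated.
\end{quote}

\section{Introduction}

Necessary conditions for the control of elliptic equations are usually found by differentiating the state with respect to the control; see the book of Li and Yong \cite{LY}. For the equation $-\Delta_p y=f(y)+u$ with $1<p<2$, two things obstruct this. The state need not be determined by the control, and the linearized operator is singular where $\na y=0$.

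Each obstruction has a classical remedy. Equations with several solutions are treated by penalization, as in Lions \cite{Lions} and Bonnans and Casas \cite{BC}. Recently Vexler \cite{Vexler} used penalization and unique continuation to obtain normal conditions for a class of nonmonotone semilinear equations, when the control constraints are inactive on a set of positive measure. Singular operators are treated by regularization, as in Casas and Fern\'andez \cite{CF}; see also Lou \cite{Lou}.

Lou and Luan \cite{LL} combined the two remedies. Their proof, the only one of their theorem that we know, uses two nested families of control problems with an additional control variable. It applies spike variations to the regularized problems and then removes four parameters one after another. They point out in \cite[Remark 3.1]{LL} that merging the two approximations does not seem to work.

The present proof differs in the choice of the penalty. We measure the error in the state equation by the amount by which $y$ fails to minimize
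\[
z\mapsto\int_\Om\Big(\frac1p|\na z|^p-(f(y)+u)z\Big)\,dx .
\]
The first variation of this gap contains the $p$-Laplacian but not its linearization, so there is nothing to regularize. If $z$ is the minimizer, then $y-z$ plays the role of the multiplier, and the Euler--Lagrange equation of the penalized problem is a difference quotient of the adjoint equation. One monotonicity inequality then gives compactness, the weighted estimate for the adjoint state, and the vanishing of its gradient on the critical set. Apart from basic functional analysis, we use only two classical regularity results, which are also used in \cite{LL} and do not concern control.

The ingredients have earlier sources. The gap is the optimal value reformulation of bilevel programming; see Ye and Zhu \cite{YZ} and Mehlitz and Wachsmuth \cite{MW}. Portinale and Stefanelli \cite{PS} penalized dissipative evolution equations by related global functionals. Replacing an adjoint variable by a scaled difference of two equilibria is the idea of equilibrium propagation, due to Scellier and Bengio \cite{SB}. We vary the gap by Danskin's argument \cite{Danskin}, and we localize and normalize as in McShane \cite{McShane} and Barbu \cite{Barbu}. Our contribution is the observation that this penalty handles multiplicity and singularity together. The theorem itself belongs to Lou and Luan.

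Section 2 states the problem and the theorem. The penalization problems are set up in Section 3, and their optimality conditions are derived in Section 4. Section 5 passes to the limit. An example in Section 6 explains a constraint used in the construction.

\section{The control problem and the main result}

Let $1<p<2$, and let $\Om\subset\R^n$, $n\ge1$, be a bounded domain of class $C^{1,1}$. Put $p^*=np/(n-p)$ for $n\ge2$ and $p^*=+\infty$ for $n=1$. We write $\|\cdot\|_q$ for the norm of $L^q(\Om)$ and $\Delta_py=\Div(|\na y|^{p-2}\na y)$. The state equation, understood weakly in $W^{1,p}_0(\Om)$, is
\begin{equation}\label{state}
-\Delta_p y=f(y)+u\quad\text{in }\Om,\qquad y=0\quad\text{on }\partial\Om,
\end{equation}
and the cost is
\[
J(y,u)=\int_\Om\big(f^0(x,y(x))+g(x,u(x))\big)\,dx .
\]
The hypotheses are those of \cite{LL}.

\medskip
(S1) The set $\cU$ of controls consists of all measurable functions $u:\Om\to[a,b]$, where $a,b\in\R$.

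\smallskip
(S2) $f\in C^1(\R)$, and $|f(s)|\le C(1+|s|^{r-1})$ on $\R$ for some $C>0$ and $r\in[1,p^*)$.

\smallskip
(S3) $f^0:\Om\times\R\to\R$ is measurable in $x$ and $C^1$ in $y$. Both $f^0$ and $f^0_y$ are bounded on $\Om\times[-M,M]$ for each $M>0$.

\smallskip
(S4) $g:\Om\times[a,b]\to\R$ is bounded, measurable in $x$, and continuous and convex in $u$.

\medskip
Let $\cA$ be the set of pairs $(y,u)\in W^{1,p}_0(\Om)\times\cU$ that satisfy \eqref{state}.

\medskip
\textbf{Problem (P).} Minimize $J$ over $\cA$.

\medskip
A minimizer $(\by,\bu)$ is called an optimal pair. We recall in Section 3 that $\by\in C^1(\cOm)$, so $\{\na\by\ne0\}$ is an open subset of $\Om$. Set
\[
\cX(\by)=\Big\{\varphi\in H^1_0(\Om)\ \Big|\ \int_{\{\na\by\neq0\}}|\na\by|^{p-2}|\na\varphi|^2\,dx<+\infty\Big\}.
\]

\begin{Theorem}[Lou and Luan \cite{LL}]\label{main}
Let $1<p<2$, let {\rm(S1)--(S4)} hold, and let $(\by,\bu)$ be an optimal pair of Problem {\rm(P)}. There are $\mu\ge0$ and $\bpsi\in\cX(\by)$ with
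\begin{equation}\label{nontriv}
\mu+\|\bpsi\|_{H^1_0(\Om)}>0
\end{equation}
that satisfy
\begin{equation}\label{adj}
-\Div\Big[|\na\by|^{p-2}\Big(I+(p-2)\frac{\na\by(\na\by)^T}{|\na\by|^2}\Big)\na\bpsi\Big]
=f'(\by)\bpsi-\mu f^0_y(x,\by)\quad\text{in }\{\na\by\ne0\}
\end{equation}
in the sense of distributions, together with
\begin{equation}\label{crit}
\na\bpsi=0\quad\text{a.e. on }\{\na\by=0\}
\end{equation}
and
\begin{equation}\label{max}
\bpsi(x)\bu(x)-\mu g(x,\bu(x))=\max_{a\le s\le b}\big(\bpsi(x)s-\mu g(x,s)\big)\quad\text{for a.e. }x\in\Om.
\end{equation}
\end{Theorem}

\begin{Remark}
The proof compares $(\by,\bu)$ only with admissible pairs for which $\|y-\by\|_\infty\le1$, and any positive number can replace $1$. Local optimality in this sense is therefore enough.
\end{Remark}

\section{Penalization problems}

From now on the hypotheses of Theorem \ref{main} are in force. Write
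\[
E(y)=\frac1p\int_\Om|\na y|^p\,dx,\qquad A(\xi)=|\xi|^{p-2}\xi,\qquad A(0)=0 .
\]
For $\xi\neq0$ we have
\[
A'(\xi)=|\xi|^{p-2}\Big(I+(p-2)\frac{\xi\xi^T}{|\xi|^2}\Big)\ \ge\ (p-1)|\xi|^{p-2}I .
\]
Integrate this along the segment from $\eta$ to $\xi$; a singularity at the origin is integrable because $p>1$. Since $p<2$, we get for every $R>0$
\begin{equation}\label{mono}
\big(A(\xi)-A(\eta)\big)\cdot(\xi-\eta)\ge(p-1)R^{p-2}|\xi-\eta|^2\qquad\text{if }|\xi|,|\eta|\le R .
\end{equation}

We use the following two results on weak solutions $y\in W^{1,p}_0(\Om)$ of $-\Delta_py=h$. Both are elementary when $n=1$.

\medskip
(R1) (Ladyzhenskaya and Ural'tseva \cite[Chapter 4, Theorem 7.1]{LU}.) If $|h|\le C(1+|y|^{r-1})$ with $1\le r<p^*$, then $y$ is bounded. The bound depends only on $n,p,r,C,\Om$ and a bound for $\|\na y\|_p$.

\smallskip
(R2) (Lieberman \cite[Theorem 1]{Lieberman}.) If $\|y\|_\infty+\|h\|_\infty\le M$, then $\|y\|_{C^{1,\alpha}(\cOm)}\le C$, where $\alpha\in(0,1)$ and $C$ depend only on $n,p,\Om,M$.

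\medskip
For $h\in L^\infty(\Om)$, the functional $E(z)-\int_\Om hz\,dx$ is coercive and strictly convex on $W^{1,p}_0(\Om)$. Denote its minimizer by $Sh$. This is the unique weak solution of $-\Delta_pz=h$ in that space.

\begin{Lemma}\label{LS}
$S$ maps $L^\infty(\Om)$ into $C^1(\cOm)$. If $h_k\to h$ weakly$^*$ in $L^\infty(\Om)$, then $Sh_k\to Sh$ in $C^1(\cOm)$.
\end{Lemma}

\begin{proof}
Testing the equation with $Sh$ bounds $\|\na Sh\|_p$ in terms of $\|h\|_\infty$. By (R1) and (R2), $S$ therefore maps bounded sets into bounded subsets of some $C^{1,\alpha}(\cOm)$. So $(Sh_k)$ is precompact in $C^1(\cOm)$. Each limit point solves $-\Delta_pz=h$ with zero boundary values, and hence equals $Sh$.
\end{proof}

By (S2) and (R1), $\by$ is bounded. Thus $\by=S(f(\by)+\bu)\in C^1(\cOm)$. Let
\[
\cK=\big\{y\in W^{1,p}_0(\Om)\ \big|\ \|y-\by\|_\infty\le1\big\}.
\]
The functions $y$, $f(y)$, $f'(y)$, $f^0(x,y)$ and $f^0_y(x,y)$ are bounded uniformly for $y\in\cK$. For $(y,u)\in\cK\times\cU$ define the \emph{energy gap}
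\[
G(y,u)=\max_{z\in W^{1,p}_0(\Om)}L(y,u;z),\qquad
L(y,u;z)=E(y)-E(z)-\int_\Om(f(y)+u)(y-z)\,dx .
\]
The maximum is attained exactly at $z=S(f(y)+u)$, and $L(y,u;y)=0$. Hence
\begin{equation}\label{gap}
G(y,u)\ge0,\qquad G(y,u)=0\iff(y,u)\in\cA .
\end{equation}
Put $F(y,u)=J(y,u)+\|y-\by\|_2^2$. For each integer $m\ge1$ consider

\medskip
\textbf{Problem $(P_m)$.} Minimize $F+mG$ over $\cK\times\cU$.

\begin{Lemma}\label{LP}
Each Problem $(P_m)$ has a solution $(y_m,u_m)$. Let $z_m=S(f(y_m)+u_m)$. As $m\to\infty$,
\[
y_m\to\by\ \text{ in }L^2(\Om),\qquad u_m\to\bu\ \text{ weakly$^*$ in }L^\infty(\Om),\qquad z_m\to\by\ \text{ in }C^1(\cOm).
\]
\end{Lemma}

\begin{proof}
On $\cK\times\cU$ we use weak convergence in $W^{1,p}_0(\Om)$ for $y$ and weak$^*$ convergence in $L^\infty(\Om)$ for $u$. The function $F$ is bounded, and $G(y,u)\ge L(y,u;0)\ge E(y)-C$. So a sequence on which $G$ is bounded has a subsequence converging in $\cK\times\cU$.

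Along a convergent sequence, $y$ converges in $L^2(\Om)$, by Rellich's theorem and the uniform bound. Hence $f(y)$ and $f^0(x,y)$ converge in $L^2(\Om)$, and $f(y)+u$ converges weakly$^*$. The functionals $E(y)$ and $\int_\Om g(x,u)\,dx$ are convex, and continuous on $W^{1,p}_0(\Om)$ and on $\cU\subset L^2(\Om)$ respectively, so they are sequentially lower semicontinuous for our convergence. The same then holds for $F$, for each $L(\cdot,\cdot\,;z)$, and for the supremum $G$. Thus $(P_m)$ has a solution.

Comparison with $(\by,\bu)$ gives
\[
F(y_m,u_m)+mG(y_m,u_m)\le J(\by,\bu),
\]
so $G(y_m,u_m)\to0$. Let $(\tilde y,\tilde u)$ be the limit of any convergent subsequence. Then $G(\tilde y,\tilde u)=0$, so $(\tilde y,\tilde u)\in\cA$ by \eqref{gap}, and
\[
J(\tilde y,\tilde u)+\|\tilde y-\by\|_2^2\le J(\by,\bu)\le J(\tilde y,\tilde u).
\]
Hence $\tilde y=\by$, and \eqref{state} forces $\tilde u=\bu$. The whole sequence therefore converges to $(\by,\bu)$. Lemma \ref{LS} gives the convergence of $z_m$.
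\end{proof}

\section{Optimality conditions for the penalization problems}

Set $q_m=f^0_y(x,y_m)+2(y_m-\by)$. This sequence is bounded in $L^\infty(\Om)$.

\begin{Proposition}\label{PEL}
For all large $m$ we have $y_m\in C^1(\cOm)$ and
\begin{align}
\int_\Om\big(A(\na y_m)-A(\na z_m)\big)\cdot\na\varphi\,dx&=\int_\Om\Big(f'(y_m)(y_m-z_m)-\frac{q_m}m\Big)\varphi\,dx,\label{ELy}\\
\int_\Om(y_m-z_m)(u-u_m)\,dx&\le\frac1m\int_\Om\big(g(x,u)-g(x,u_m)\big)\,dx\label{ELu}
\end{align}
for every $\varphi\in W^{1,p}_0(\Om)$ and $u\in\cU$. Moreover, $y_m\to\by$ in $C^1(\cOm)$.
\end{Proposition}

\begin{proof}
Fix $m$ and $(y,u)\in\cK\times\cU$. For $0<t<1$ let
\[
y^t=y_m+t(y-y_m),\qquad u^t=u_m+t(u-u_m),\qquad z^t=S(f(y^t)+u^t).
\]
By Lemma \ref{LS}, $z^t\to z_m$ uniformly as $t\to0^+$. We have $G(y^t,u^t)=L(y^t,u^t;z^t)$ and $G(y_m,u_m)\ge L(y_m,u_m;z^t)$. When these are subtracted, the term $E(z^t)$ cancels. The minimality of $(y_m,u_m)$ thus gives
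\begin{align*}
0\le{}&\frac1m\big(F(y^t,u^t)-F(y_m,u_m)\big)+E(y^t)-E(y_m)-t\int_\Om(f(y_m)+u_m)(y-y_m)\,dx\\
&-\int_\Om\big(f(y^t)-f(y_m)+t(u-u_m)\big)(y^t-z^t)\,dx .
\end{align*}
Use $g(x,u^t)-g(x,u_m)\le t\big(g(x,u)-g(x,u_m)\big)$, divide by $t$, and let $t\to0^+$. By dominated convergence,
\begin{equation}\label{VI}
\begin{split}
0\le{}&\int_\Om\big(A(\na y_m)\cdot\na(y-y_m)-h_m(y-y_m)\big)\,dx\\
&+\int_\Om\Big(\frac{g(x,u)-g(x,u_m)}m-(y_m-z_m)(u-u_m)\Big)\,dx,
\end{split}
\end{equation}
where
\[
h_m=f(y_m)+u_m+f'(y_m)(y_m-z_m)-\frac{q_m}m .
\]
The choice $y=y_m$ yields \eqref{ELu}.

The sequence $h_m$ is bounded in $L^\infty(\Om)$, and by Lemma \ref{LP} it converges weakly$^*$ to $f(\by)+\bu$. By Lemma \ref{LS}, $w_m:=Sh_m\to\by$ in $C^1(\cOm)$. In particular $w_m\in\cK$ for large $m$, and we may take $(y,u)=(w_m,u_m)$ in \eqref{VI}. Since $-\Delta_pw_m=h_m$, this gives
\[
\int_\Om\big(A(\na w_m)-A(\na y_m)\big)\cdot\na(w_m-y_m)\,dx\le0 .
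\]
As $A$ is strictly monotone by \eqref{mono}, we conclude that $y_m=w_m$. Hence $y_m\to\by$ in $C^1(\cOm)$ and $-\Delta_py_m=h_m$. Subtracting $-\Delta_pz_m=f(y_m)+u_m$ gives \eqref{ELy}.
\end{proof}

\section{Proof of the main result}

For large $m$ define
\[
\rho_m=\frac1m+\|y_m-z_m\|_2,\qquad \mu_m=\frac1{m\rho_m},\qquad \psi_m=\frac{y_m-z_m}{\rho_m}.
\]
Then $\mu_m+\|\psi_m\|_2=1$. Also $\psi_m\in H^1_0(\Om)$, because it lies in $C^1(\cOm)$ and vanishes on $\partial\Om$. Equation \eqref{ELy} becomes
\begin{equation}\label{DQ}
\int_\Om\frac{A(\na y_m)-A(\na z_m)}{\rho_m}\cdot\na\varphi\,dx=\int_\Om\big(f'(y_m)\psi_m-\mu_mq_m\big)\varphi\,dx,\qquad\varphi\in W^{1,p}_0(\Om).
\end{equation}

\textbf{Step 1. The multipliers.}
Let $\delta>0$. Both $y_m$ and $z_m$ tend to $\by$ in $C^1(\cOm)$, so $|\na y_m|,|\na z_m|\le|\na\by|+\delta$ in $\Om$ for all large $m$. Take $\varphi=\psi_m$ in \eqref{DQ} and apply \eqref{mono} with $R=|\na\by(x)|+\delta$. Since $\mu_m\le1$ and $\|\psi_m\|_2\le1$, we obtain
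\begin{equation}\label{est}
\int_\Om(|\na\by|+\delta)^{p-2}|\na\psi_m|^2\,dx\le C\qquad\text{for }m\ge m_0(\delta),
\end{equation}
with $C$ independent of $m$ and $\delta$.

As $\na\by$ is bounded, the case $\delta=1$ shows that $(\psi_m)$ is bounded in $H^1_0(\Om)$. Pass to a subsequence along which $\mu_m\to\mu\ge0$ and $\psi_m\to\bpsi$ weakly in $H^1_0(\Om)$ and strongly in $L^2(\Om)$. Then $\mu+\|\bpsi\|_2=1$, which implies \eqref{nontriv}. For each fixed $\delta$, weak lower semicontinuity in \eqref{est} gives
\[
\int_{\{\na\by\ne0\}}(|\na\by|+\delta)^{p-2}|\na\bpsi|^2\,dx+\delta^{p-2}\int_{\{\na\by=0\}}|\na\bpsi|^2\,dx\le C .
\]
Let $\delta\to0^+$. The first term shows, by monotone convergence, that $\bpsi\in\cX(\by)$. The second gives \eqref{crit}, because $\delta^{p-2}\to+\infty$.

\medskip
\textbf{Step 2. The adjoint equation.}
Let $\varphi\in C_c^\infty(\{\na\by\ne0\})$. On its support $|\na\by|$ is bounded away from zero. There, for large $m$,
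\[
\frac{A(\na y_m)-A(\na z_m)}{\rho_m}=B_m\na\psi_m,\qquad
B_m=\int_0^1A'\big((1-t)\na z_m+t\na y_m\big)\,dt,
\]
and $B_m\to A'(\na\by)$ uniformly. Also $f'(y_m)\to f'(\by)$ and $q_m\to f^0_y(x,\by)$ pointwise and boundedly. The limit of \eqref{DQ} is therefore
\[
\int_{\{\na\by\ne0\}}A'(\na\by)\na\bpsi\cdot\na\varphi\,dx=\int_\Om\big(f'(\by)\bpsi-\mu f^0_y(x,\by)\big)\varphi\,dx,
\]
which is \eqref{adj}.

\medskip
\textbf{Step 3. The maximum condition.}
Dividing \eqref{ELu} by $\rho_m$, we have for $u\in\cU$
\[
\int_\Om\big(\psi_mu-\mu_mg(x,u)\big)\,dx\le\int_\Om\big(\psi_mu_m-\mu_mg(x,u_m)\big)\,dx .
\]
Here $\psi_m\to\bpsi$ strongly and $u_m\to\bu$ weakly in $L^2(\Om)$. The functional $\int_\Om g(x,\cdot)\,dx$ is bounded and weakly lower semicontinuous on $\cU$, and $\mu_m\to\mu\ge0$. Hence, with $H(x,s)=\bpsi(x)s-\mu g(x,s)$,
\[
\int_\Om H(x,u(x))\,dx\le\int_\Om H(x,\bu(x))\,dx\qquad\text{for all }u\in\cU .
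\]
Given $s\in[a,b]$, take $u=s$ on the set $\{x\mid H(x,s)>H(x,\bu(x))\}$ and $u=\bu$ elsewhere. The inequality shows that this set has measure zero. Let $s$ run through a countable dense subset of $[a,b]$ and use the continuity of $H(x,\cdot)$. This gives \eqref{max} and completes the proof of Theorem \ref{main}. \hfill$\Box$

\section{An example}

The following example, which is not needed for the proof, shows that (S1) and (S2) give no common bound for the admissible states. This is why we impose a bound through $\cK$ and then show, in Proposition \ref{PEL}, that it is inactive.

\begin{Example}
Let $\Om=(0,1)$, $f(s)=s^3$ and $0\in[a,b]$. Minimizing $E$ over $\{w\in W^{1,p}_0(\Om)\mid\|w\|_4=1\}$ and rescaling the minimizer, we obtain a nonzero solution $w\in C^1([0,1])$ of $-\Delta_pw=w^3$ with $w(0)=w(1)=0$. Its odd $2$-periodic extension is $C^1$ and solves the same equation on $\R$. For every integer $j\ge1$, the function
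\[
y_j(x)=j^{p/(4-p)}\,w(jx)
\]
then solves \eqref{state} with $u=0$, and $\|y_j\|_\infty\to+\infty$.
\end{Example}

In particular, the bound in \cite[Proposition 2.1]{LL} cannot be uniform over all solutions. This does not affect the theorem, since both the original proof and ours take from it only the boundedness of the single function $\by$.

\end{document}
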